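# MINIMUM ENTROPY PURSUIT: A COMPUTATIONAL LOWER BOUND FROM NOISY SPARSE PARITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lagrangian minimum entropy pursuit (MEP) recovers a memoryless sub-Gaussian source from i.i.d. Gaussian measurements at any sampling rate above its information dimension, but it requires an exhaustive search. We show that this guarantee cannot be matched in polynomial time, assuming that noisy sparse parities are hard for circuits to learn. For every rate $R<1$ and exponent $C$, we construct a memoryless source of information dimension below $R$ that no circuit of size $n^C$ recovers. Under the analogous assumption for large moduli, a single source of arbitrarily small dimension defeats all polynomial-size decoders at all rates below one. The sources do not depend on the block length $n$, and they are sub-Gaussian but unbounded. The decoders may know the source, and they read $O(\log n)$ bits of each input entry.

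***Index Terms*—Universal compressed sensing, information dimension, average-case reductions, parity with noise**

## I. INTRODUCTION

A compressed sensing decoder estimates a signal $X^n$ from $Y^m=AX^n+Z^m$, where $m<n$. It is called universal if it does not use the distribution of the signal. Jalali and Poor [1], [2] proved that one such decoder, Lagrangian-MEP, recovers every $\psi^*$-mixing source on $[0,1]$ when $A$ is i.i.d. Gaussian, the noise is small, and $m/n$ exceeds the upper information dimension (ID). Under regularity conditions, no decoder can use fewer measurements [4], [5].

The remaining cost is computation. Lagrangian-MEP minimizes over all quantized sequences, and its Markov chain implementation [3] has no polynomial time bound. In this paper we ask whether any efficient decoder can offer the same guarantee.

Statistical physics predicts a range of rates in which recovery is possible but hard [6]. The optimal error is known for a broad class of priors [7], and gaps have been proved for convex penalties [8] and first-order methods [9]. Lower bounds against all efficient algorithms are known for worst-case designs [10], for robust and mixed regression [11], and for Gaussian designs that are ill-conditioned or leave the signal unidentifiable [12]. The closest technique is that of continuous learning with errors [13], [14]. It uses Gaussians with a periodic modulation, whose period shrinks as the dimension grows. We know of no published reduction from a standard assumption for a fixed i.i.d. source, an i.i.d. Gaussian matrix and a constant sampling rate.

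We give such a reduction from learning sparse parities with noise. It applies to circuits that read $O(\log n)$ bits per entry and to sub-Gaussian sources that we construct. If the binary parity problem is hard, no efficient universal decoder attains the ID on all memoryless sub-Gaussian sources. If the problem is hard for large moduli, the ID can be arbitrarily close to zero while efficient recovery needs rate one.

Section II gives the definitions and assumptions, and Section III constructs the sources. Section IV states the results, and Section V discusses them. The proofs are in the appendices.

### I-A. Notation

We write $[x]_b=2^{-b}\lfloor2^bx\rfloor$, $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(y)=e^{2\pi iy}$. The logarithm $\log$ is binary, $\mathbf 1$ is the all-ones vector, and scalar functions act on vectors entrywise. For a subspace $K$, $P_K$ is the orthogonal projection onto $K$, and $\Lambda|_K$ is the compression of a matrix $\Lambda$ to $K$. TV stands for total variation distance.

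## II. BACKGROUND

The entries of $A$ are i.i.d. $\mathcal N(0,1/n)$, and $m=\lfloor Rn\rfloor$ unless stated otherwise. A decoder *recovers* a source at rate $R$ if $\|\hat X^n-X^n\|/\sqrt n\to0$ in probability.

### II-A. Lagrangian-MEP

The upper ID of an i.i.d. source is $\bar d_o=\limsup_b H([X_1]_b)/b$. Let $\hat H_k(u^n)$ be the conditional entropy of a symbol given the preceding $k$, under the empirical distribution of the $(k+1)$-blocks of $u^n$. Lagrangian-MEP [1] computes

$$\arg\min_{u^n\in\mathcal X_b^n}\Big(\hat H_k(u^n)+\frac\lambda m\|Au^n-Y^m\|^2\Big).\tag{1}$$

Here $\mathcal X_b=2^{-b}\mathbb Z\cap[0,1]$, $b=\lceil r\log\log n\rceil$ with $r>1$, $k=o(\log n/\log\log n)$ and $\lambda=(\log m)^{2r}$.

For an unbounded source, we apply (1) to $\frac12A\mathbf 1+Y^m/\log n$, which measures $\frac12\mathbf 1+X^n/\log n$, and then undo the rescaling. The guarantee of [1, Theorem 3] carries over.

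**Proposition 1.** *Consider an i.i.d. sub-Gaussian source, and suppose that $\|Z^m\|/\sqrt m=O((\log m)^{-r})$ with probability tending to one. Then rescaled Lagrangian-MEP recovers the source at every rate $R>\bar d_o$.*

### II-B. Efficient decoders

**Definition 1.** *For $C\ge3$, a decoder is $C$-efficient if, for large $n$, it is a randomized Boolean circuit of size at most $n^C$ that reads the entries of $A$ and $Y^m$ quantized to $\lceil C\log n\rceil$ fractional bits. It is efficient if it is $C$-efficient for some $C$.*

The circuits may depend on the source. All lower bounds below are for $Z^m=0$.

### II-C. Sparse parities with noise

Fix integers $s,q\ge2$ and $\eta\in(0,1)$. In the problem $\mathrm{LSPN}(s,q,\eta)$, the secret $S$ is a uniformly random $s$-subset of $\{1,\dots,N\}$. A sample is a uniform vector $\mathsf a\in\mathbb Z_q^N$ together with a label $\mathsf y$. The label equals $\sum_{j\in S}\mathsf a_j \bmod q$ with probability $1-\eta$, and is otherwise uniform. The problem is *$B$-hard* if no circuits of size $N^B$ find $S$ from independent samples, with probability at least $1/2$, for all large $N$.

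**Assumption 1.** *For every $B$, there are $s$ and $\eta$ such that $\mathrm{LSPN}(s,2,\eta)$ is $B$-hard.*

**Assumption 2.** *For every $B$ and $\eta$, there is $s$ such that $\mathrm{LSPN}(s,q,\eta)$ is $B$-hard for infinitely many $q$.*

Assumption 1 is a weak form of the usual conjecture that the binary problem needs size $N^{\Omega(s)}$. The known algorithms take this long [16], and learning juntas reduces to this problem [15]. Assumption 2 is its analogue for large constant moduli. When $B\ge4$, exhaustive search forces $s\ge3$.

## III. THE SOURCES

Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. Let $J_1,J_2,\dots$ be independent copies of the integer $\sum_{j\in S}\mathsf a_j-\mathsf y$, and let $\nu_0$ be the law of $\sum_{l\ge1}q^{-l}J_l$ modulo one. It depends only on $(s,q,\eta)$. Its $q$-ary digits form a stationary ergodic process, because they are a factor of $(J_l)$. Let $d_0$ be their entropy rate divided by $\log q$.

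For $\varrho\in(0,1)$ and $M\ge1$, define

$$\nu=(1-\varrho)\,\mathrm{Unif}(\mathbb T)+\varrho\,\nu_0,\qquad \mu(dx)\propto e^{-x^2/2}\,\nu(Mx)\,dx.\tag{2}$$

Here $\nu(Mx)\,dx$ denotes the periodic measure with Fourier series $\sum_\ell\hat\nu(\ell)\mathrm e(\ell Mx)$. The law $\mu$ is sub-Gaussian, uniformly in all parameters. Its moments tend to those of $\mathcal N(0,1)$ as $M\to\infty$.

We write $o_M(1)$ for a quantity that vanishes when first $n\to\infty$ and then $M\to\infty$.

**Lemma 1.** *The i.i.d. source with law $\mu$ has $\bar d_o\le1-\varrho+\varrho d_0+o_M(1)$. Moreover, $d_0\le\eta+(1+\log(s+1))/\log q$, and $d_0<1$ when $q=2$.*

## IV. LIMITS OF EFFICIENT RECOVERY

The first result shows that no efficient decoder has the guarantee of Proposition 1, at any rate below one.

**Theorem 1.** *Under Assumption 1, for every $R\in(0,1)$ and every $C$, there is an i.i.d. sub-Gaussian source with $\bar d_o<R$ that no $C$-efficient decoder recovers at rate $R$.*

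Under the second assumption, the gap is as large as it can be.

**Theorem 2.** *Under Assumption 2, the following hold for every $\epsilon\in(0,1)$.*

*(a) For every $R\in(0,1)$ and every $C$, there is a nonconstant i.i.d. sub-Gaussian source with $\bar d_o\le\epsilon$ on which every $C$-efficient decoder satisfies*

$$\limsup_{n\to\infty}\tfrac1n\mathrm E\|\hat X^n-X^n\|^2\ge(1-\epsilon)(1-R)\,\mathrm{Var}(X_1).$$

*(b) There is a single i.i.d. sub-Gaussian source with $\bar d_o\le\epsilon$ that no efficient decoder recovers at any rate $R<1$.*

Both parts are sharp. After centering, the minimum-norm solution of $Ax=Y^m$ has error $(1-R)\mathrm{Var}(X_1)$. For $R>1$, least squares recovers the signal.

The two theorems follow from an unconditional reduction.

**Theorem 3.** *For every $C$ and $\epsilon\in(0,1)$ there is $B=B(C,\epsilon)$ with the following property. Fix $s\ge3$, $q$ and $\eta$ with $d_0<1$, fix $\varrho,R\in(0,1)$, and let $M$ be a sufficiently large constant. Suppose that, along a sequence with $n\to\infty$ and $m/n\to R$, a $C$-efficient decoder has per-symbol mean squared error at most $(1-\epsilon)(1-R)$ on the source (2). Then, for every large $n$ in the sequence and every $N\le n^{1/4}$, a circuit of size $n^B$ solves $\mathrm{LSPN}(s,q,\eta)$ on $N$ variables with probability at least $1/2$.*

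The reduction turns the $N$ variables into $N$ vectors in $\ker A$. The signal is a known vector plus the sum of the vectors indexed by $S$. We show that these vectors are statistically hidden in $\ker A$, by adapting the quiet planting of [17] and the sub-Gaussian second moment method of [18].

The main obstacle is that, at a constant rate, $(A,Y^m)$ yields an efficiently computable noisy copy of the signal. The reduction must produce this copy without knowing the signal. We describe the true instance from the fixed point of message passing, using a Kac–Rice formula in the spirit of [19]. We then make each hidden vector satisfy an exact linear regression identity around that point.

## V. DISCUSSION

The lower bounds also hold under white Gaussian noise, since a decoder can add such noise itself. If its standard deviation is at least an inverse polynomial, the limit on precision can be dropped. In that case, the digits of $(A,Y^m)$ beyond the first $O(\log n)$ are within $o(1)$ in TV of independent fair bits.

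The matrix ensemble matters. With spatially coupled matrices and a known i.i.d. source, message passing attains the upper ID [20]. Under Assumption 2, the source of Theorem 2(b) therefore needs rate one with i.i.d. Gaussian matrices, although any rate above $\epsilon$ suffices with coupled ones.

Our proof uses the Gaussian tails in (2). It rules out efficient algorithms for (1), but it does not give a hard source with bounded support, which is the class considered in [1]. It also does not cover familiar priors such as the Bernoulli–Gaussian.

## APPENDIX A: PROOFS OF PROPOSITION 1 AND LEMMA 1

*Proof of Proposition 1.* We follow the argument of [1]. Put $\tilde X=\frac12\mathbf 1+X^n/\log n$ and $b'=b-\log\log n$. With probability tending to one, $\tilde X\in[0,1]^n$ and $\|A\|=O(1)$.

The quantity $\hat H_k([\tilde X]_b)$ is at most the average self-information of the symbols. By Chebyshev's inequality, this is at most $(\bar d_o+o(1))b'$. The second term of (1) is $O(1)$ at $[\tilde X]_b$. Hence the minimizer $\hat u$ satisfies

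$$\hat H_k(\hat u)\le(\bar d_o+o(1))b',\qquad \|A(\hat u-\tilde X)\|=O(\sqrt{bn}\,2^{-b}).$$

Since $(k+1)b=o(\log n)$, counting types shows that at most $2^{(\bar d_o+o(1))b'n}$ sequences satisfy the first bound. Fix $\delta>0$. A given $u$ with $\|u-\tilde X\|\ge\delta\sqrt n/\log n$ satisfies the second bound with probability at most

$$\big(O(\sqrt b)\,2^{-b'}/\delta\big)^m=2^{-(R-o(1))b'n}.$$

A union bound finishes the proof. ∎

*Proof of Lemma 1.* By the Shannon–McMillan theorem, all but $o(1)$ of the mass of $\nu_0$ lies in $q^{l(d_0+o(1))}$ intervals of length $q^{-l}$. The corresponding component of $\mu$ inherits this property, so its upper ID is at most $d_0$. Its weight tends to $\varrho$ as $M\to\infty$, which gives the first claim.

The residue of $J_1$ modulo $q$ has entropy at most $1+\eta\log q$. Each residue leaves at most $s+1$ values for $J_1$. The second claim follows because $d_0\log q\le H(J_1)$.

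For $q=2$, the pair $(\mathsf a_S,\mathsf y)$ has probability mass function $2^{-s-1}(1+(1-\eta)(-1)^{J_1})$. Therefore

$$|\mathrm Ee^{2i\vartheta J_1}|\ge\big||\cos\vartheta|^{s+1}-(1-\eta)|\sin\vartheta|^{s+1}\big|.$$

At $\vartheta=\pi2^{-l}$ with $l\ge1$, the right side is positive and equals $1-O(2^{-l})$. Taking the product over $l$ gives $\hat\nu_0(1)\ne0$. So $\nu_0$ is not uniform, and $d_0<1$. ∎

## APPENDIX B: PROOF OF THEOREM 3

Constants may depend on all fixed parameters, but exponents of $n$ depend only on $C$ and $\epsilon$. Set $\kappa=(\epsilon/10)^2$.

Assign each of the $N$ variables to one of $s$ classes at random. We condition on the event that each class contains exactly one element of $S$, which has probability $s!/s^s$.

### B-1. Generating one coordinate

Let $\mu_{a,v}(dx)\propto e^{-(x-a)^2/2v}\nu(Mx)\,dx$, and let $\bar x$ be its mean. Here $a\in\mathbb R$, and $v$ lies in a fixed compact subset of $(0,\infty)$. The Fourier series of $\nu$ shows that $\bar x-a$ and its derivatives in $(a,v)$ are $O(e^{-cM^2})$, uniformly in $a$.

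Put $\gamma^2=(1-\kappa)v/s$ and $\Gamma_0=\gamma^2(I-\frac{1-\kappa}s\mathbf 1\mathbf 1^T)$.

**Lemma 2.** *For large $M$ there is a procedure that, given $(a,v)$, draws a real $t$ and a flag, "active" or "inactive", without using the samples. It then uses the samples to output a row $(G_j)_{j\le N}$. Write $g=G_S$, $\Sigma=\sum_{j\in S}G_j$, $\xi=t+\Sigma$ and $x=a+\xi$. Then:*

*(i) $x\sim\mu_{a,v}$.*

*(ii) An inactive row is zero. In an active row, given $t$, any two entries are independent $\mathcal N(0,\gamma^2)$ variables, and the entries outside $S$ are i.i.d. and independent of $g$.*

*(iii) Given $x$, the row is inactive with probability at most $2/M$. The conditional law of $g$, restricted to the active event, is at most $\mathcal N((1-\kappa)\xi\mathbf 1/s,\Gamma_0)$ as a measure.*

*(iv) $\mathrm E[g\mid x]=c_*(x-\bar x)\mathbf 1$, where $c_*=(1-1/M)(1-\kappa)/s$.*

*Proof.* By scaling, take $v=1$. Under a reference law $\mathrm P_0$, let $t\sim\mathcal N(0,\kappa)$ and $g_1,\dots,g_s\sim\mathcal N(0,\gamma^2)$ be independent. Call a possibly singular density $L(t,g)$ *realizable* if, for each $t$, we can output an active row satisfying (ii) in which $g$ has density $L(t,\cdot)$ relative to $\mathrm P_0$. The constant $1$ is realizable, and so are mixtures of realizable densities.

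*Step 1: samples on the circle.* Use successive samples as $q$-ary digits. This gives i.i.d. uniform $U_j\in\mathbb T$ and a label $y$ with $\sum_{j\in S}U_j-y\sim\nu_0$. Given an offset $o\in\mathbb T$, draw $s$ shifts uniformly, subject to their sum being $-y-o$. Add each shift to all entries of its class.

The entries in $S$, now indexed by class, have joint density $\nu_0(o+\sum_jU_j)$. They are pairwise independent because $s\ge3$. The other entries are i.i.d. uniform and independent of them.

For each class, choose a coupling of a uniform $U$ with an $\mathcal N(0,\gamma^2)$ variable. Pass each entry independently through the resulting kernel. This realizes

$$L=\sum_\ell\hat\nu_0(\ell)\,\mathrm e(\ell o)\prod_{j=1}^s\mathrm E[\mathrm e(\ell U)\mid g_j].\tag{3}$$

The kernels below are weakly continuous in $U$, so Fejér approximation justifies (3) for singular $\nu_0$.

*Step 2: two realizable families.* Since $d_0<1$, there is $\ell_0\ne0$ with $\hat\nu_0(\ell_0)\neq0$. Use the coupling whose density relative to the product law is

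$$1+\tfrac12\mathrm{Re}\big[(e^{i\beta g_j}-e^{-\gamma^2\beta^2/2})\,\mathrm e(-\ell_0U)\big].$$

A suitable offset in (3) shows that $1+c_0\mathrm{Re}(e^{i\vartheta}T_{\alpha,\beta})$ is realizable for all real $\alpha,\beta,\vartheta$, where

$$T_{\alpha,\beta}=e^{i\alpha t}\prod_j\big(e^{i\beta g_j}-e^{-\gamma^2\beta^2/2}\big),\qquad c_0=2^{1-2s}|\hat\nu_0(\ell_0)|.$$

For the second family, let $\Omega=\frac1s\sum_j\sin(g_j/\gamma^2-t/\kappa)$. Under $\mathrm P_0$, this variable has mean zero and is independent of $\xi$. Also, $\mathrm E_0[\Sigma\Omega\mid\xi]$ is the constant $c_1=e^{-(\gamma^{-2}+\kappa^{-1})/2}$. Set

$$\rho=\varrho^{1/(s+1)},\qquad h=-(1-\kappa)(\bar x-a)/c_1.$$

In one uniformly chosen class, let $\chi(g_j)=\rho(1+h\sin(g_j/\gamma^2-t/\kappa))$. In the other classes, let $\chi=\rho$. Let $\tilde\chi$ be the density of $Mg_j\bmod1$ under the $\chi$-weighted Gaussian law. Given $g_j$, draw $U$ from

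$$\chi(g_j)\,\delta_{Mg_j}+\big(1-\chi(g_j)+\mathrm E\chi-\tilde\chi(U)\big)\,dU.$$

For large $M$ this is a probability measure, because $\tilde\chi-\mathrm E\chi\to0$ uniformly. The marginal law of $U$ is uniform. For $\ell\ne0$,

$$\mathrm E[\mathrm e(\ell U)\mid g_j]=\chi(g_j)\mathrm e(\ell Mg_j)-\mathrm E[\chi(g_j)\mathrm e(\ell Mg_j)].$$

The last term is a trigonometric polynomial in $t$ with coefficients $O(e^{-c\ell^2M^2})$. Taking $o=M(a+t)$ in (3) therefore realizes a density $L_1$ with

$$\rho L_1+1-\rho=\nu(Mx)(1+h\Omega)+E_1.\tag{4}$$

Here $E_1$ is a real trigonometric series in $(t,g)$, symmetric in $g$. The sum of its absolute coefficients, each weighted by $1+|\text{frequency}|$, is $O(e^{-cM^2})$.

*Step 3: correctors.* Define $\mathcal JL=\mathrm E_0[\Sigma L\mid\xi]$. For $L=\exp(i\alpha t+i\sum_j\beta_jg_j)$, Gaussian conditioning gives

$$\mathcal JL=\Big((1-\kappa)\xi+i\gamma^2\sum_j(\beta_j-\omega)\Big)e^{i\omega\xi-V/2},\tag{5}$$

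where $\omega=\kappa\alpha+\gamma^2\sum_j\beta_j$ and $V=\kappa(\alpha-\omega)^2+\gamma^2\sum_j(\beta_j-\omega)^2$.

Let $\mathcal F$ be the space, modulo constants, of integrals of the generators $e^{i\omega\xi}$ and $\xi e^{i\omega\xi}$ against finite complex measures. Its norm is the least total variation of such a representation. A *corrector* is an integral of the functions $e^{i\alpha t}$ and $T_{\alpha,\beta}$, and its *cost* is the total variation of the integrating measure.

We claim that every $f\in\mathcal F$ is the image under $\mathcal J$ of a corrector of cost $O(\|f\|)$. By iteration, it suffices to match each generator within norm $1/2$ at bounded cost. Fix a large constant $\omega_0$.

For $|\omega|>\omega_0$, use $T_{\alpha,\beta}$ with $\beta\in\{\omega,\omega+1\}$ and $\kappa\alpha+(1-\kappa)\beta=\omega$. By (5), the leading terms give fixed nonzero multiples of $\xi e^{i\omega\xi}$ and $(\xi+i)e^{i\omega\xi}$. The other terms have norm $O(|\omega|e^{-\gamma^2\beta^2/2})$, which is small enough when $\omega_0$ is large.

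For $|\omega|\le\omega_0$, the function $e^{i\omega t/\kappa}$ gives $(\xi-i\omega)e^{i\omega\xi}$ at bounded cost. The identity

$$e^{i\omega\xi+\omega^2/2}-1=i\int_0^\omega(\xi-iy)e^{iy\xi+y^2/2}\,dy$$

then gives both generators exactly. This proves the claim.

*Step 4: assembly.* By (5) and the claim, there is a real corrector $E_2$ of cost $O(e^{-cM^2})$ such that $\mathcal J(E_1+E_2)$ is constant. Put

$$L=\nu(Mx)(1+h\Omega)+E_1+E_2.$$

For each $t$, the function $1-\rho+E_2$ is a nonnegative combination of $1$ and members of the first family. By (4), $L$ is then a nonnegative combination of realizable densities. In particular, $\mathrm E_0[\Sigma L]=0$.

The choice of $h$ gives

$$\mathcal JL=(1-\kappa)(x-\bar x)\,\nu(Mx)+\text{const}.$$

Taking expectations shows that the constant is zero.

Generate active rows according to the measure $(1-1/M)L\,\mathrm P_0/\mathrm E_0\nu(Mx)$. Consider its density relative to the law in which $x\sim\mu_{a,v}$ and $g\sim\mathrm P_0(\cdot\mid\xi)$. Since $\nu\ge(1-\varrho)\mathrm{Unif}$, this density is $(1-1/M)(1+O(e^{-cM^2}))$, which lies in $[1-2/M,1]$.

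Assign the remaining mass of $\mu_{a,v}$ to inactive rows, with $t=\xi$. This gives (i)–(iii). The formula for $\mathcal JL$ and the symmetry of $L$ in $g$ give (iv). ∎

### B-2. Hiding vectors in the kernel

**Lemma 3.** *Fix $s$, $K_0$, $R\in(0,1)$ and $\delta>0$, and let $m/n\to R$. There is $\epsilon_0>0$ such that the following holds for large $n$. Let $p\in\mathbb R^n$ be nonzero, and let $W\in\mathbb R^{n\times s}$ have independent rows. Suppose the law of row $i$ is an atom of mass at most $\epsilon_0$ at $\alpha_i$, plus a measure that is at most $\mathcal N(\beta_i,I)$. Suppose also that*

$$\sum_i\|\alpha_i-\beta_i\|^6\le K_0n,\qquad\|\mathrm EW\|_F^2\le n^{0.4}.$$

*Draw a uniform $(m-1)$-dimensional subspace orthogonal to $p$ and to the columns of $W$. Its law, averaged over $W$, is within $\delta$ in TV of that of a uniform $(m-1)$-dimensional subspace of $p^\perp$.*

*Proof.* Write $o_0$ for quantities that vanish when first $n\to\infty$ and then $\epsilon_0\to0$.

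*Step 1: tails and truncation.* Let $h_i=1+\|\alpha_i-\beta_i\|$ and $Y=W_i-\beta_i$. Then $\|\mathrm EY\|\le\sqrt{\epsilon_0}\,h_i$. Bounding the nonnegative function $e^y-1-y$ on each part of the law gives

$$\mathrm Ee^{\langle y,Y\rangle}\le e^{\|y\|^2/2}+\langle y,\mathrm EY\rangle+\epsilon_0h_i^2\|y\|^2e^{h_i\|y\|}.$$

It follows that

$$\ln\mathrm Ee^{\langle y,Y-\mathrm EY\rangle}\le\big(\tfrac12+\|\mathrm EY\|\big)\|y\|^2+\ln\big(1+\epsilon_0h_i^2\|y\|^2e^{2h_i\|y\|}\big)\le\tfrac12v_i\|y\|^2,$$

where $v_i=1+o_0h_i^2=O(n^{1/3})$.

Let $\mathcal I$ be the set of rows not at their atom. Couple $W$ with a standard Gaussian matrix $\zeta$ so that $W_i=\beta_i+\zeta_i$ on $\mathcal I$. We have $\mathrm E\|W-\zeta\|_F^2=o_0n$ and $\mathrm E\sum_ih_i^2\|W_i\|^2=O(n)$. By the Markov and Chebyshev inequalities, the following hold with probability $1-o_0$:

- $|\mathcal I|\ge(1-2\epsilon_0)n$.
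- Each of $W^TW$, $\zeta_{\mathcal I}^T\zeta_{\mathcal I}$ and $\sum_iv_iW_iW_i^T$ equals $n(I+o_0)$.
- $\|W^Tp\|\le n^{0.22}\|p\|$ and $\|W^T\mathrm EW\|_F\le n^{0.45}$.

We condition on this event, at a cost of $o_0$ in TV.

*Step 2: the second moment.* Let $W'$ be an independent copy of $W$. Let $\theta_1,\dots,\theta_s$ be the principal angles between their column spaces after projection onto $p^\perp$. Put $\mathsf L=\prod_j\sin^2\theta_j$ and $m'=m-1$. The $\chi^2$-divergence between the two laws in the lemma satisfies

$$1+\chi^2=\mathrm E\,\mathsf L^{-m'/2}\big/\mathrm E_{\rm unif}\,\mathsf L^{-m'/2},\tag{6}$$

where the denominator uses two uniform $s$-dimensional subspaces of $p^\perp$.

To see this, generate the subspace by $m'$ Gaussian rows in $p^\perp$. For covariances $I-yP$ and $I-yP'$, where $P,P'$ are projections, the likelihood ratios have inner product $\det(I-y^2PP')^{-m'/2}$. Letting $y\uparrow1$ gives the numerator of (6). The Gram matrix of the rows is independent of their span, and its law does not depend on $W$. It therefore contributes a fixed factor, which the uniform case identifies as the denominator.

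In the uniform case, $n\sum_j\cos^2\theta_j$ converges in law to $\chi^2_{s^2}$. By Fatou's lemma, the denominator is at least $(1-R)^{-s^2/2}-o(1)$.

*Step 3: small overlaps.* Fix a small $\delta_1>0$. On $\{\mathsf L\ge1-\delta_1\}$, the truncation gives

$$\mathsf L^{-m'/2}\le\exp\Big(\frac{R+o_0}{2(1-\delta_1)n}\|(W-\mathrm EW)^TW'\|_F^2+o_0\Big).$$

Fix $W'$ and drop the conditioning on $W$. The matrix inside the norm is then sub-Gaussian with variance proxy $(1+o_0)n$. Linearizing the square by a Gaussian integral bounds this part of the numerator by $(1-R/(1-\delta_1))^{-s^2/2}+o_0$.

*Step 4: large overlaps.* The variable $\mathsf L$ is the Gram determinant of $W$ modulo $(p,W')$, divided by its Gram determinant modulo $p$. Restricting to the rows in $\mathcal I$, and projecting out further vectors, can only decrease the first determinant. Hence $\mathsf L\ge(1-o_0)\mathsf L_{\mathcal I}$, where $\mathsf L_{\mathcal I}$ is the Gram determinant of $\zeta_{\mathcal I}$ modulo $(p_{\mathcal I},W'_{\mathcal I},\beta_{\mathcal I})$, divided by $\det\zeta_{\mathcal I}^T\zeta_{\mathcal I}$.

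For a fixed set $\mathcal I$ and fixed $W'$, the variable $\mathsf L_{\mathcal I}$ is a product of $s$ independent $\mathrm{Beta}(|\mathcal I|/2-O(1),O(1))$ variables. With $R'=(1+R)/2$, this gives $\mathrm E\,\mathsf L_{\mathcal I}^{-R'n/2}=O(1)$. There are $e^{o_0n}$ possible sets, so

$$\mathrm E[\mathsf L^{-m'/2};\ \mathsf L<1-\delta_1]\le e^{o_0n}(1-\delta_1)^{(R'n-m')/2}.$$

Choosing first $\delta_1$ and then $\epsilon_0$ small makes (6) arbitrarily close to one. ∎

### B-3. The true instance seen from a fixed point

To *run the decoder on* $(\mathcal U,u)$, draw $A$ from its conditional law given that its row space is $\mathcal U$. Add independent uniform dither of width $n^{-C-3}$ to the entries of $(A,Au)$, and apply the decoder. We say that the run *succeeds for* $x$ if

$$\|\hat X-x\|^2\le(1-\epsilon/2)(1-R)n.$$

On a true instance, the dither changes the quantized input with probability $o(1)$. By Markov's inequality, the decoder then succeeds with probability at least $\epsilon/2-o(1)$.

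For $x\sim\mu$ and standard Gaussian $\zeta$, let $w=x+\tau\zeta$. The posterior law of $x$ is $\mu_{a,v}$, with $a=w/(1+\tau^2)$ and $v=\tau^2/(1+\tau^2)$. Denote its mean by $f_\tau(w)$, and put $\tau_0^2=(1-R)/R$. By the intermediate value theorem, there is $\tau_*=\tau_0+o_M(1)$ with

$$\mathrm E(x-f_{\tau_*}(w))^2=(m/n)\tau_*^2.$$

Define $\psi=f_{\tau_*}^{-1}-\mathrm{id}$. Uniformly on $\mathbb R$, we have $\psi(u)=\tau_*^2u+o_M(1)$ and $\psi'=\tau_*^2+o_M(1)$, and $\psi''$ is bounded.

For $x,u\in\mathbb R^n$, write $p=x-u$ and $z=\psi(u)$. Let $F(x,u)$ be the probability of success on $(\mathbb Rz+\mathcal V,u)$, where $\mathcal V$ is a uniform $(m-1)$-dimensional subspace of $p^\perp$.

**Lemma 4.** *For large $M$ and then large $n$, there are $\tau=\tau_0+o_M(1)$ and a function $\varphi$ with $|\varphi(w)-f_\tau(w)|=O(n^{-1/3})(1+|w|)$ such that, for $x\sim\mu^{\otimes n}$ and $w=x+\tau\zeta$,*

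$$\mathrm P\big(F(x,\varphi(w))\ge\epsilon/8\big)\ge n^{-C-9}.$$

*Proof. Step 1: the fixed point.* In a true instance, $K=\ker A$ is uniform of dimension $D=n-m$. There is a unique $u\in x+K$ with $\psi(u)\perp K$, since this is the optimality condition of a strongly convex problem. Note that $Au=Ax$.

As $\psi$ is nearly linear, $\|u-P_{K^\perp}x\|=o_M(1)\sqrt n$. Thus, with probability tending to one,

$$\|u\|^2/n=R+o_M(1),\qquad\|p\|^2/n=1-R+o_M(1),\qquad\langle u,p\rangle/n=o_M(1).\tag{7}$$

Let $\Lambda=\mathrm{diag}\,\psi'(u)$, and let $H_u$ be the uniform law on $\{K:p\in K,\ z\perp K\}$. Given $x$, the Kac–Rice formula gives the law of $(u,K)$ on the region (7) as

$$c_n\|p\|^{1-m}\|z\|^{1-D}\det(\Lambda|_K)\,\delta(\langle p,z\rangle)\,du\,H_u(dK),\tag{8}$$

$$c_n=\frac{\Gamma(n/2)\,\Gamma((n-1)/2)}{\pi^{(n-1)/2}\,\Gamma(D/2)\,\Gamma(m/2)}.$$

Indeed, the map $u\mapsto P_{K^\perp}p+P_Kz$ has exactly one zero, and its absolute Jacobian is $\det(\Lambda|_K)$. The projection of $y\in\mathbb R^l$ onto a uniform $j$-dimensional subspace has density $\pi^{-j/2}\|y\|^{-j}\Gamma(l/2)/\Gamma((l-j)/2)$ at zero. Apply this to $p$ with $(l,j)=(n,m)$. Then, given $p\in K$, apply it to $z$ with $(l,j)=(n-1,D-1)$. The component of $z$ along $p$ supplies the remaining factor $\|p\|\,\delta(\langle p,z\rangle)$.

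*Step 2: removing the determinant.* Under $H_u$, the subspace $K$ is generated by a uniform rotation of $\{p,z\}^\perp$. As a function of this rotation, $\ln\det(\Lambda|_K)$ has Lipschitz constant $O(\|\Lambda-\tau_*^2I\|_F)=o_M(1)\sqrt n$.

A function on $SO(l)$ that is $L$-Lipschitz in Frobenius norm is sub-Gaussian with variance proxy $O(L^2/l)$ [21]. Hence the law of $K$ given $(x,u)$ is within $o_M(1)$ of $H_u$ in TV. When $p\perp z$, the subspace $(\mathbb Rz+\mathcal V)^\perp$ has law $H_u$. Therefore $\mathrm EF(x,u)\ge\epsilon/2-o_M(1)$.

*Step 3: comparison with a product law.* Define $\theta,\tau>0$ by

$$\|p\|^2=m\tau^2,\qquad\theta^2\|z\|^2=D\tau^2.\tag{9}$$

By (7), $(\theta,\tau)=(1,\tau_0)+o_M(1)$. Let $\varphi_\theta=(\mathrm{id}+\theta\psi)^{-1}$. The vector $\varphi_\theta(x+\tau\zeta)$ has density

$$Q_{\theta,\tau}(u)=(2\pi\tau^2)^{-n/2}e^{-\|\theta z-p\|^2/2\tau^2}\det(I+\theta\Lambda).$$

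Let $e_j$ denote the $j$-th elementary symmetric function of the eigenvalues. Fischer's inequality, the Cauchy–Binet formula and interlacing give

$$\mathrm E_{H_u}\det(\Lambda|_K)\le\|\Lambda\|\,\frac{e_{D-1}(\Lambda|_{\{p,z\}^\perp})}{\binom{n-2}{D-1}}\le\|\Lambda\|\,\frac{\theta^{1-D}\det(I+\theta\Lambda)}{\binom{n-2}{D-1}}.$$

On $\langle p,z\rangle=0$ we have $\|\theta z-p\|^2=n\tau^2$. By (9) and Stirling's formula, the $u$-marginal of (8) is therefore at most

$$O(n)\,Q_{\theta,\tau}(u)\,\delta(\langle p,z\rangle)\,du.$$

Let $\tilde u=(1+\varsigma)u$, with $\varsigma$ uniform on $[0,n^{-C-6}]$. The runs defining $F(x,u)$ and $F(x,\tilde u)$ can be coupled by a small rotation. With probability tending to one, their input entries then differ by $O(n^{-C-5.5})$. There are $O(n^2)$ entries, so the dither gives $F(x,\tilde u)=F(x,u)+o(1)$.

By (7), the derivative of $\langle p,z\rangle$ under this dilation is $-(\tau_0^2R+o_M(1))n$. Moreover, the dilation and a change of $O(1/n)$ in $(\theta,\tau)$ alter $\ln Q_{\theta,\tau}$ by $O(1)$. On (7), the density of $\tilde u$ is thus at most $O(n^{C+6})Q_{\theta,\tau}(\tilde u)$, where $(\theta,\tau)$ is now a point of a grid of mesh $1/n$ that satisfies (9) up to $O(1)$.

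With probability at least $\epsilon/8$, both (7) and $F(x,\tilde u)\ge\epsilon/8$ hold. The grid has $O(n^2)$ points. Hence there is a grid point such that, for $u=\varphi_\theta(x+\tau\zeta)$, with probability at least $n^{-C-9}$, we have $F(x,u)\ge\epsilon/8$ and (9) holds up to $O(1)$.

*Step 4: locating the grid point.* Under this product law, the norms in (9) are sums of i.i.d. subexponential variables. Bernstein's inequality forces

$$\Xi(\theta,\tau):=\big(\mathrm Ep_1^2-\tfrac mn\tau^2,\ \ \theta^2\mathrm Ez_1^2-\tfrac Dn\tau^2\big)=O(n^{-1/3}).$$

We have $\Xi(1,\tau_*)=0$. This follows from the choice of $\tau_*$, because at that point $\mathrm Ep_1z_1=0$ and $z_1-p_1=\tau_*\zeta_1$.

Put $y=1/(1+\theta\tau_0^2)$ and $T=\tau^2$. Up to $o_M(1)$ in $C^1$, the map $\Xi$ equals

$$\big((1-y)^2+y^2T-RT,\ \ (1-y)^2(1+T)-(1-R)T\big).$$

At $(y,T)=(R,\tau_0^2)$, its derivatives satisfy $\partial_y\Xi_1=0$, $\partial_T\Xi_1=R^2-R$ and $\partial_y\Xi_2=-2(1-R)/R$. The Jacobian is invertible, so $(\theta,\tau)=(1,\tau_*)+O(n^{-1/3})$. Since $\varphi_1=f_{\tau_*}$, the function $\varphi=\varphi_\theta$ has the stated properties. ∎

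### B-4. The reduction

*Step 1: the signal.* Take $\tau$ and $\varphi$ from Lemma 4. Draw $w_1,\dots,w_n$ i.i.d. from the law of $x+\tau\zeta$, and set $u=\varphi(w)$ and $z=\psi(u)$. For each $i$, apply Lemma 2 to the posterior given $w_i$, using fresh samples.

This yields a matrix $G\in\mathbb R^{n\times N}$ and a set $\mathcal I$ of active rows. It implicitly defines $x=a+t+\Sigma$, where $\Sigma=G\mathbf 1_S$. The pair $(x,w)$ has exactly the law in Lemma 4. The reduction does not know $p=x-u$, but it does know

$$p_0=p-\Sigma=a+t-u.$$

*Step 2: the matrix.* Let $\Pi$ be the projection onto $p_0^\perp$, and let $\mathcal E=\Pi\mathbb R^{\mathcal I}$. Draw two independent matrices with $m-1$ rows.

- The row space of $A_1$ is uniform in $\mathcal E\ominus\mathrm{span}(\Pi G)$. Its Gram matrix $A_1A_1^T$ is an independent standard Wishart matrix with $\dim\mathcal E-s$ degrees of freedom, and its orthonormal frame is uniform.
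- The rows of $A_2$ are i.i.d. standard Gaussian vectors in $p_0^\perp\ominus\mathcal E$.

Let $\mathcal V$ be the row space of $A_1+A_2$. Run the decoder on $(\mathbb Rz+\mathcal V,u)$.

*Step 3: the columns outside $S$.* Condition on $(x,w,\mathcal I,G_S)$, and let $\mathcal E_1=\mathcal E\ominus\mathrm{span}(\Pi G_S)$. The other columns of $G$, projected onto $\mathcal E_1$, are i.i.d. Gaussian. Their covariance is $\gamma^2(I-yee^T)$ for some unit vector $e$ and some $y\in[0,1]$.

The kernel of $A_1$ in $\mathcal E_1$ is spanned by these $N-s$ vectors and $\Theta(n)$ further independent $\mathcal N(0,\gamma^2I)$ vectors. Arrange all of them as the columns of a matrix. Its rows orthogonal to $e$ are isotropic, so the law of its span depends on $y$ only through the squared norm of the row along $e$. This is a $\chi^2$ variable with $\Theta(n)$ degrees of freedom plus an independent term of mean $O(N)$. Setting $y=0$ therefore costs $O(N/\sqrt n)=o(1)$ in TV.

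When $y=0$, the matrix $A_1$ is standard Gaussian on $\mathcal E_1$. In that case $\mathcal V$ is uniform among the subspaces orthogonal to $p_0$ and $G_S$, or equivalently to $p$ and $G_S$.

*Step 4: the columns in $S$.* Now condition only on $(x,w)$, and set

$$W_i=\Gamma_0^{-1/2}(G_{i,S}-c_*p_i\mathbf 1).$$

Then $(p,W)$ and $(p,G_S)$ span the same space. By Lemma 2(iii), the rows of $W$ have the form required in Lemma 3, with $\epsilon_0=2/M$ and $\|\alpha_i-\beta_i\|=O(|\xi_i|)$. By Lemma 2(iv),

$$\|\mathrm EW\|_F^2=O(\|u-f_\tau(w)\|^2)=O\big(n^{-2/3}(n+\|w\|^2)\big).$$

The hypotheses of Lemma 3 thus hold, with $K_0$ independent of $M$, outside a set of $(x,w)$ of probability $n^{-\omega(1)}$. For the remaining pairs, $\mathcal V$ is within $o_M(1)$ in TV of a uniform subspace of $p^\perp$.

The conditional success probability is therefore at least $F(x,u)-o_M(1)$. By Lemma 4, the run succeeds with probability $\Omega(n^{-C-9})$.

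*Step 5: finding $S$.* The rows of $G$ are independent and sub-Gaussian. By Lemma 2, outside an event of probability $n^{-\omega(1)}$,

$$G^TG=\gamma^2|\mathcal I|(I+o(1)),\qquad\frac{\|\Sigma\|^2}n=(1-\kappa)(1-R)+o_M(1),\qquad\frac{\|p_0\|^2}n\le\kappa(1-R)+o_M(1).$$

For the first estimate, each entry of $G^TG$ deviates by at most $n^{0.6}$, and $N\le n^{1/4}$.

On success, the triangle inequality and the choice of $\kappa$ give $\|\hat X-u-\Sigma\|\le(1-\epsilon/8)\|\Sigma\|$. Let $\hat\beta$ be the least-squares coefficient vector of $\hat X-u$ on $G$, and put $\epsilon_1=\epsilon/20$. Then

$$\|\hat\beta-\mathbf 1_S\|\le(1-2\epsilon_1)\sqrt s.$$

Hence the list $\{j:\hat\beta_j\ge\epsilon_1\}$ has at most $4s/\epsilon_1^2$ elements, and at least $\epsilon_1s$ of them lie in $S$. We discard any longer list.

The procedure is symmetric in the variables. So each fixed $\lceil\epsilon_1s\rceil$-subset of $S$ lies in the list with probability at least $n^{-C-10}$, now including the random assignment to classes. The union of the lists from $\lceil1/\epsilon_1\rceil$ independent runs contains $S$ with probability $n^{-O(C/\epsilon)}$.

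Repeat this $n^{O(C/\epsilon)}$ times, and test every $s$-subset of each union on $n$ fresh samples. A wrong set predicts the label with probability $1/q$, whereas $S$ does so with probability $1-\eta+\eta/q$. This identifies $S$ with probability $1-o(1)$.

*Step 6: finite precision.* The kernels from $U_j$ to $G_j$ in Lemma 2 are Lipschitz in Wasserstein distance, with a constant independent of $n$. The remaining operations are linear algebra. Their matrices have condition number $n^{O(C)}$, except with probability $n^{-C-11}$. Because of the dither, the TV between decoder inputs is at most a polynomial multiple of the numerical error. It therefore suffices to use $O(C\log n)$ digits throughout.

Each kernel can then be drawn in advance as a random table of size $n^{O(C)}$. The same holds for all other random choices of the reduction, none of which depends on the samples. By averaging, we fix them all and hard-wire them. The resulting circuit has size $n^{O(C/\epsilon)}$. ∎

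## APPENDIX C: PROOFS OF THEOREMS 1 AND 2

If a decoder recovers a source, we may replace its output by zero whenever the norm exceeds a large multiple of $\sqrt n$. Its mean squared error then tends to zero.

*Proof of Theorem 1.* Let $B=B(3C,1/2)$, and choose $s,\eta$ so that $\mathrm{LSPN}(s,2,\eta)$ is $(4B+1)$-hard. Take $\varrho=1/2$. By Lemma 1, we can choose $R'\in(R,1)$, and then $M$, so that $\mu$ has upper ID below $R'$ and Theorem 3 applies at rate $R'$. The law

$$\mu^*=(1-R/R')\,\delta_0+(R/R')\,\mu$$

has upper ID below $R$.

Suppose that a $C$-efficient decoder recovers $\mu^*$ at rate $R$. At block length $l$, condition on the set of coordinates drawn from $\mu$. Some such set has size $n=(R/R'+o(1))l$ and conditional error $o(1)$. By supplying the other columns at random and rescaling, we obtain a $3C$-efficient decoder for $\mu$, with $m/n\to R'$ and vanishing error.

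For large $N$, such lengths $n$ occur in every interval $[N^4,2N^4]$. Theorem 3 then contradicts the hardness of the parity problem. ∎

*Proof of Theorem 2(a).* Let $B=B(C,\epsilon/2)$, $\eta=\epsilon/4$ and $\varrho=1-\epsilon/4$. By Assumption 2 and Lemma 1, there are $s$ and $q$ such that the parity problem is $(4B+1)$-hard and $d_0\le\epsilon/2$. For large $M$, we have $\bar d_o\le\epsilon$ and $(1-\epsilon)\mathrm{Var}(X_1)\le1-\epsilon/2$. A decoder violating the bound would contradict this hardness, by Theorem 3 with $n=N^4$. ∎

*Proof of Theorem 2(b).* For $j\ge3$, let $X^{(j)}$ be independent sources from part (a), with exponent $j$, rate $1-1/j$ and parameter $\epsilon_j=\epsilon2^{-j}$. There are constants $c_j$ such that $H([X_1^{(j)}]_b)\le2\epsilon_jb+c_j$ for all $b\ge0$. Choose increasing integers $b_j\ge\max\{2^j,c_j/\epsilon_j\}$, and set

$$X=\sum_{j\ge3}2^{-b_j}X^{(j)}.$$

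This source is i.i.d. and sub-Gaussian. At resolution $b$, each summand with $b_j\le b$ has quantized entropy at most $2\epsilon_jb$. There are at most $\log b$ such summands, and the others have total $L^2$ norm $O(2^{-b})$. Hence $H([X_1]_b)\le\epsilon b+O(\log b)$, and $\bar d_o\le\epsilon$.

Suppose that an efficient decoder recovers $X$ at a rate $R<1$. To decode $X^{(j)}$ at a higher rate, discard the extra rows, scale the measurements by $2^{-b_j}$, and add the measurements of the other summands. These summands can be fixed by averaging. Then subtract them from the output and rescale.

The resulting decoder has vanishing error and is $C'$-efficient, with $C'$ independent of $j$. This contradicts part (a) once $j\ge C'$ and $1-1/j\ge R$. ∎
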